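\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\Large \bf A Short Proof of a Corrected Characterization\\[3pt] of Ideal Weighted Secret Sharing Schemes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{center}
\begin{minipage}{12cm}
{\bf Abstract.} Hameed and Slinko (2013) described ideal weighted access structures as compositions of $k$-out-of-$n$ games with at most one other indecomposable game. Their argument examines the Farr\`as--Padr\'o classification of indecomposable structures case by case. We give a short direct proof for games without dummies, including uniqueness of the decomposition. It starts from the Brickell--Davenport theorem, uses two trading transforms, and derives the indecomposable structures along the way. The list in the 2013 preprint omits four families, so the statement printed there is false. We give counterexamples and prove the characterization with the list completed.
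\end{minipage}
\end{center}
\bigskip

\section{Introduction}

In a secret sharing scheme each participant holds a share of a secret. Authorised coalitions can compute the secret from their shares, and the other coalitions learn nothing about it. The scheme is ideal if every share has the same size as the secret. The authorised coalitions form a simple game, called the access structure, and one would like to know which games arise from ideal schemes. Brickell and Davenport \cite{BD} showed that each such game comes from a matroid.

For weighted games the question was taken up by Beimel, Tassa and Weinreb \cite{BTW}, who reduced it to games that are indecomposable under composition. Farr\`as and Padr\'o \cite{FP} used integer polymatroids to characterize ideal hierarchical games, and deduced a list of types containing all indecomposable ideal weighted games. Hameed and Slinko \cite{HS13,HS15} started from that list. They tested compositions for weightedness type by type and level by level, and concluded that the ideal weighted games are exactly the games
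\begin{equation}\label{old}
H_1\circ\cdots\circ H_s\circ I\circ A_r .
\end{equation}
Here the $H_i$ are $k$-out-of-$n$ games, $I$ is one further indecomposable game, and the anti-unanimity game $A_r$ may follow only one particular type of $I$. Any factor may be absent. Recently Kvasov and Slinko \cite{KS} determined when $G\circ_g H$ is weighted for \emph{every} weighted $H$. Their criterion does not decide the question for an individual factor such as $A_r$.

In this paper we prove the characterization without using either theorem of Farr\`as and Padr\'o, and without testing compositions one at a time. We let the players vote in order of decreasing weight. The matroid makes the course of the vote depend only on the running score, and two trading transforms then determine the game.

The statement needs a correction. With the restrictions placed on \eqref{old} in the preprint \cite{HS13}, its ``only if'' part is false: for instance, $[13;5,5,4,4,2,2]$ and $[10;5,5,4,3,3,3]$ are ideal weighted games which are not of that form. Theorem~\ref{main} adds the four missing families. It retains the ``if'' part, the uniqueness, and the conclusion that at most one factor is not a $k$-out-of-$n$ game. Our remarks on errors concern the preprint only. We have not compared it with the journal version \cite{HS15}, and we claim no priority for the missing families.

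Some ingredients are known, although we prove them here. Lemma~\ref{roll} is a form of the description of hierarchical matroid ports in \cite{FP}, which Mo \cite{Mo} recast in terms of lattice paths (see also \cite{Padro}). The spanning argument in its proof goes back to \cite{BTW}. Our first trading transform splits a minimal winning coalition in two, as in \cite{HS13}. The weights we use for $H\circ G$ are a special case of a construction of Mezei (see \cite{KS}). Our contribution is the direct passage from Lemma~\ref{roll} to the whole classification.

Section~2 introduces the games and states the results we quote. Section~3 describes the vote, and Section~4 deduces that a decomposition exists. Section~5 proves the converse. Section~6 treats indecomposability and uniqueness, and Section~7 assembles the main theorem. The Appendix matches our list with that of \cite{HS13} and gives the counterexamples.

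\section{Preliminaries}

\subsection{Simple Games}

We write $[i,j]=\{i,\ldots,j\}$ and $[j]=[1,j]$. A \emph{game} $G$ on a finite set $P$ of players divides the subsets of $P$ into winning and losing coalitions, so that $\emptyset$ loses, $P$ wins, and supersets of winning coalitions win. A \emph{dummy} is a player in no minimal winning coalition. A player $i$ is \emph{at least as desirable} as $j$ if replacing $j$ by $i$ in a winning coalition without $i$ always leaves it winning. Interchanging two equally desirable players is an automorphism of the game.

The game is \emph{weighted}, written $[q;w_1,\ldots,w_n]$, if there are nonnegative weights $w_i$ such that the winning coalitions are those of total weight at least $q$. A \emph{trading transform} $(X_1,X_2;Y_1,Y_2)$ consists of four coalitions such that every player occurs equally often on the two sides. Both sides then have the same weight. So in a weighted game it is impossible that $X_1,X_2$ win and $Y_1,Y_2$ lose.

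A coalition \emph{blocks} if its complement loses. The blocking coalitions are the winning coalitions of the \emph{dual} game $G^*$. We have $G^{**}=G$, and the two games have the same dummies. If $G$ is weighted, then so is $G^*$, with the same weights.

We think of a coalition as the set of players who vote aye. By \emph{fixing the votes} of some players we obtain a game on the others, provided the outcome is not yet determined. This preserves weightedness.

\begin{example}[Type $\mathbf H$]
In the game $H_{N,k}$ there are $N$ players, and a coalition wins if it has at least $k$ members. Its dual is $H_{N,N-k+1}$. We put $A_r=H_{r,1}$ and $U_r=H_{r,r}$. The games of type $\mathbf H$ are $A_2$, $U_2$ and $H_{N,k}$ with $1<k<N$.
\end{example}

In the next two examples $k,m\ge2$ and $N=k+m-1$.

\begin{example}[Types $\mathbf B$ and $\mathbf B^*$]
Let $k\le a\le N-2$. The game $B(k,m,a)$ has players $[N+1]$, and $X$ wins if and only if $|X\cap[a]|\ge k$ or $|X|\ge k+1$. These games are of type $\mathbf B$, and their duals are of type $\mathbf B^*$. In both, the least desirable players are those outside $[a]$.
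\end{example}

\begin{example}[Type $\mathbf T$]\label{exT}
Let $k\le a\le N-1$, $m\le b\le N-1$ and $\min(a,b)\le N-2$. The game $T(k,m,a,b)$ has players $[N+2]$. A coalition $X$
\begin{itemize}
\item wins if $|X\cap[a]|\ge k$;
\item loses if $|[b]\setminus X|\ge m$;
\item in all other cases wins if and only if $|X|\ge k+1$.
\end{itemize}
The first two cases exclude each other, since $[N-1]$ has fewer than $k+m$ players. The dual of $T(k,m,a,b)$ is $T(m,k,b,a)$.
\end{example}

\subsection{Composition of Games}

Let $G$ and $H$ be games on disjoint sets of players, and let $g$ be a player of $G$. In the \emph{composition} $G\circ_gH$ the player $g$ is replaced by the players of $H$, and $g$ is deemed to vote aye when their ayes win in $H$. Clearly $(G\circ_gH)^*=G^*\circ_gH^*$. We omit $g$ when $G$ is of type $\mathbf H$, and we bracket repeated compositions from the right. A game is \emph{indecomposable} if it is not a composition of two games with at least two players each.

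\begin{definition}
A game is \emph{terminal} if it is of type $\mathbf T$, or is $I\circ_gA_r$ with $I$ of type $\mathbf B$, or is $I\circ_gU_r$ with $I$ of type $\mathbf B^*$. Here $r\ge1$ and $g$ is a least desirable player of $I$. For $r=1$ the composition is just $I$.
\end{definition}

The dual of a terminal game is terminal. In $B(k,m,a)\circ_gA_r$ we take $g=N+1$ and number the players of $A_r$ as $N+1,\ldots,N+r$. With $Y=X\cap[N]$ we then have
\begin{equation}\label{BA}
X\text{ wins}\iff |Y|>k,\ \text{ or }\ |Y|=k\text{ and }(Y\subseteq[a]\text{ or }X\ne Y).
\end{equation}

\subsection{Ideal Games and Matroids}

A game is \emph{ideal} if it is the access structure of an ideal scheme. It is a \emph{port} if there is a matroid on $P\cup\{0\}$ in which a set $X\subseteq P$ spans $0$ exactly when $X$ wins. In that case $X\cup\{0\}$ is a circuit for every minimal winning $X$.

\begin{theorem}[Brickell \cite{Br}; Brickell and Davenport \cite{BD}]\label{BDthm}
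Every ideal game without dummies is a port. A port of a matroid representable over a finite field $F$ has an ideal scheme with secret and shares in $F$.
\end{theorem}

We use standard facts on matroids from \cite{Ox}. Fixing votes in a port gives a port: contract the ayes and delete the noes. The dual of a port is a port of the dual matroid, because the rank functions $\rho$ and $\rho^*$ satisfy
\[
\rho^*(X\cup\{0\})-\rho^*(X)=1-\bigl(\rho((P\setminus X)\cup\{0\})-\rho(P\setminus X)\bigr).
\]
Both operations preserve representability over a given field.

We also use the Frobenius--K\"onig theorem (see \cite{Ed}). If the nonzero entries of a matrix are distinct indeterminates, then its rank is the least number of rows and columns that together cover these entries.

\section{Roll Calls in Weighted Ports}

To any game we attach the following numbers, which are invariant under isomorphism:
\begin{itemize}
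\item $k$ is the least size of a winning coalition, and $a$ is the number of players who belong to a winning coalition of size $k$;
\item $m$ is the least size of a blocking coalition, and $b$ is the number of players who belong to a blocking coalition of size $m$;
\item $N=k+m-1$.
\end{itemize}
Duality interchanges $(k,a)$ and $(m,b)$.

In this section and the next, $G$ is a weighted port without dummies, whose players $1,\ldots,n$ are numbered in order of nonincreasing weight. Then $[k]$ wins, $[m]$ blocks, and the players counted by $a$ and $b$ form the sets $[a]$ and $[b]$. Since $[k,n]$ blocks, $N\le n$.

In a \emph{roll call} player $t$ votes at step $t$. The roll call is \emph{carried} at the first step at which the ayes win, and \emph{defeated} at the first step at which the noes block. Until one of these happens it is \emph{open}.

\begin{lemma}\label{roll}
There are nondecreasing functions $f\ge k$ and $f^*\ge m$ on $[n]$ with the following property. Suppose a roll call is open after step $t-1$. Then after step $t$ it has at most $f(t)$ ayes, with equality if and only if it is carried, and at most $f^*(t)$ noes, with equality if and only if it is defeated.
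\end{lemma}

\begin{proof}
Let $\rho_t$ be the rank of $[0,t]$ in the matroid, and let $Y$ be the set of ayes after step $t$.

Suppose the roll call is carried at step $t$. Then $Y$ wins but loses without its lightest player $t$. So $Y$ is minimal winning and $Y\cup\{0\}$ is a circuit. Put $Y'=Y\setminus\{t\}$. For $i\in[t]\setminus Y$ the set $Y'\cup\{i\}$ spans $0$, while $Y'$ does not. By the exchange property $Y'\cup\{0\}$ spans $i$, and hence so does $Y$. Thus $Y$ is a basis of $[0,t]$, and $|Y|=\rho_t\ge k$.

Suppose it is still open. If all later players vote aye, it is carried at a later step. So $Y\cup\{0\}$ is a proper subset of a circuit, and $|Y|<\rho_t$.

If it is defeated, then $Y$ was already the set of ayes after step $t-1$, and the preceding argument gives $|Y|<\rho_{t-1}\le\rho_t$.

Hence $f(t)=\max(k,\rho_t)$ has the required property. The same argument for $G^*$ gives $f^*$.
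\end{proof}

In particular, \emph{the future of an open roll call depends on the past votes only through the numbers of ayes and noes}.

\begin{lemma}\label{ends}
{\rm (i)} If a roll call is open after step $t-1$ and ends at step $t$ whichever way player $t$ votes, then $t=n$.

{\rm (ii)} $f(t)=k$ if and only if $t\le a$, and $f^*(t)=m$ if and only if $t\le b$.
\end{lemma}

\begin{proof}
(i) An aye carries this roll call and a no defeats it, so $f(t)+f^*(t)=t+1$. A roll call open after step $t$ would have at most $(f(t)-1)+(f^*(t)-1)<t$ votes, which is absurd. So any player after $t$ would be a dummy.

(ii) The roll call with ayes $[k-1]\cup\{a\}$ is carried at step $a$, so $f(a)=k$. If $a<n$, then by (i) the roll call with ayes $[k-1]$ is open after step $a$. As $[k-1]\cup\{a+1\}$ loses, $f(a+1)>k$. The claim for $f$ follows by monotonicity, and the claim for $f^*$ by duality.
\end{proof}

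\section{Decompositions of Weighted Ports}

\begin{proposition}\label{step}
Let $G$ be a weighted port without dummies and with at least two players. Then either $G$ is terminal, or $G=H\circ G'$, where $H$ is of type $\mathbf H$ and $G'$ is a weighted port without dummies.
\end{proposition}

\begin{proof}
Whenever $G=H\circ G'$, the game $G'$ arises from $G$ by fixing votes, and a dummy of $G'$ would be a dummy of $G$. So the conditions on $G'$ hold automatically. If $k=1$, then $G=A_2\circ G'$, and if $m=1$, then $G=U_2\circ G'$. Assume $k,m\ge2$.

Suppose $a,b\ge N-1$. During the first $N-1=k+m-2$ steps the two thresholds are $k$ and $m$. After these steps a roll call is therefore carried, open or defeated according as it has more than, exactly or fewer than $k-1$ ayes. All the open ones leave the same game $G'$ on $[N,n]$. Hence $G=H_{N,k}\circ G'$.

Otherwise we may assume by duality that $a\le N-2$, and we show that $G$ is terminal. Call a $k$-subset of $[N]$ \emph{light} if it is not contained in $[a]$. If the ayes in the first $N$ steps form a light set, then the $k$th aye comes after step $a$ and there are only $m-1$ noes. So the roll call is open after step $N$. All these roll calls have the same score, so they leave the same game $R$ on $[N+1,n]$.

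\medskip
\emph{The first trade.} Suppose that a minimal winning coalition of $R$ splits into two nonempty parts $Z_1$ and $Z_2$. Put $C=[k-2]$ and consider
\[
\bigl([k],\ C\cup\{N-1,N\}\cup Z_1\cup Z_2\,;\ \ C\cup\{k-1,N-1\}\cup Z_1,\ C\cup\{k,N\}\cup Z_2\bigr).
\]
As $k\le a<N-1$, the last three coalitions meet $[N]$ in light sets. So the first two win and the last two lose, which is impossible.

The minimal winning coalitions of $R$ are therefore singletons. By the order of the weights they are $\{N+1\},\ldots,\{c\}$ for some $c$. A roll call whose ayes in $[c-1]$ form a light set is open after step $c-1$, and it ends at step $c$ either way. Lemma~\ref{ends}(i) gives $c=n$, and counting the votes gives
\begin{equation}\label{top}
R=A_{n-N},\qquad f(n)=k+1,\qquad f^*(n)=n-k.
\end{equation}
Thus $f(t)=k+1$ for all $t>a$.

If $b\ge N$, then a roll call with fewer than $k$ ayes in $[N]$ is defeated. One with more than $k$ ayes in $[N]$, or with $k$ ayes in $[a]$, is carried. The others are decided by $R$. This is the rule \eqref{BA}, so $G=B(k,m,a)\circ_gA_{n-N}$.

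\medskip
\emph{The second trade.} Now let $b\le N-1$. Consider the three $(k-1)$-sets
\[
V=[m,N-1],\qquad V'=[m+1,N],\qquad D=\{m-1\}\cup[m+1,N-1].
\]
The roll call with ayes $V$ is open after step $N$, because its $m$th no comes at step $N>b$. If all later players vote aye, it is carried by the $(k+1)$st aye. Hence $n\ge N+2$, and $V\cup\{N+1,N+2\}$ wins. If $n\ge N+3$, consider the trading transform
\[
\bigl(V\cup\{N+1,N+2\},\ D\cup\{N,N+3\}\,;\ \ V'\cup[N+1,N+3],\ D\cup\{m\}\bigr).
\]
The sets $D\cup\{N\}$ and $D\cup\{m\}=[m-1,N-1]$ are light. So the second coalition wins by \eqref{top}, and the fourth loses. The third loses because it misses the blocking coalition $[m]$. This is impossible, so $n=N+2$.

Now \eqref{top} gives $f^*(t)=m+1$ for all $t>b$, and both thresholds are known. A roll call with $k$ ayes in $[a]$ has fewer than $m$ noes there, so it is carried. Dually, one with $m$ noes in $[b]$ is defeated. Any other needs $k+1$ ayes to be carried and $m+1$ noes to be defeated, out of $k+m+1$ votes. Therefore $G=T(k,m,a,b)$.
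\end{proof}

\section{Compositions That Are Ideal and Weighted}

We say that a game is \emph{ideal over large fields} if, for every sufficiently large finite field $F$, it has an ideal scheme with secret and shares in $F$.

\begin{lemma}\label{core}
Terminal games are weighted. Games of types $\mathbf B$, $\mathbf B^*$ and $\mathbf T$ are ideal over large fields.
\end{lemma}

\begin{proof}
We construct weights and representable matroids, so we may work up to duality.

For $B(k,m,a)\circ_gA_r$ take $0<\varepsilon<1/(r(k+1))$. Give weight $1$ to the players of $[a]$, weight $1-\varepsilon$ to those of $[a+1,N]$, and weight $k\varepsilon$ to those of $A_r$. With quota $k$ this gives \eqref{BA}.

Next consider $T(k,m,a,b)$ with $a\le b$. Put $n=N+2$, $S=[b+1,n]$ and $h=|S|$. Then $3\le h\le k+1$, and $S$ is disjoint from $[a]$. For $X\subseteq[0,n]$ define
\[
e(X)=\begin{cases}|X|-1&\text{if }S\subseteq X,\\ |X|&\text{otherwise,}\end{cases}
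\qquad
d(X)=\begin{cases}k&\text{if }X\subseteq[0,a],\\ k+1&\text{otherwise.}\end{cases}
\]
By Example~\ref{exT}, a coalition of size $k$ wins exactly when it lies in $[a]$, and one of size $k+1$ loses exactly when it contains $S$. Smaller coalitions lose and larger ones win. In other words,
\begin{equation}\label{ed}
X\text{ wins}\iff e(X)\ge d(X).
\end{equation}

Let $\varepsilon=1/(hn)$. Give weights $1$, $1-\varepsilon$ and $1-1/h-\varepsilon$ to the players of $[a]$, $[a+1,b]$ and $S$, respectively, and take quota $k$. This is correct for $X\subseteq[a]$. Any other $X$ weighs less than $u=|X|-|X\cap S|/h$, by an amount smaller than $1/h$. As $u$ is a multiple of $1/h$, the coalition meets the quota exactly when $u>k$. Since $\lceil u\rceil=e(X)$, this agrees with \eqref{ed}.

For the matroid, take a matrix with rows $[k+1]$ and columns $[0,n]$ whose nonzero entries are distinct indeterminates. Let the columns in $[0,a]$ have support $[2,k+1]$, those in $S$ support $[h-1]$, and the others full support. The rows in a smallest cover of a set $X$ of columns form a union of supports, and there are only four such unions. So $X$ has rank
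\[
\min\bigl(|X|,\ h-1+|X\setminus S|,\ k+|X\setminus[0,a]|,\ k+1\bigr)=\min\bigl(e(X),d(X)\bigr).
\]
Adding $0$ to a coalition raises $e$ by one and leaves $d$ unchanged. Hence $X$ spans $0$ exactly when \eqref{ed} says that it wins. Over any sufficiently large field we can choose values for the indeterminates at which the product of the nonzero minors does not vanish. So the matroid is representable over that field.

Finally, by \eqref{ed}, fixing a no for one player of $S$ gives $B(k,m,a)$. Every game of type $\mathbf B$ arises in this way, with $b=N-1$. Theorem~\ref{BDthm} completes the proof.
\end{proof}

\begin{proposition}\label{converse}
Let $H_1,\ldots,H_s$ be of type $\mathbf H$, and let $C$ be a terminal game or the one-player game. Then $H_1\circ\cdots\circ H_s\circ C$ is ideal and weighted.
\end{proposition}

\begin{proof}
Every $H_{N,k}$, including $A_r$ and $U_r$, is ideal over large fields by Shamir's scheme \cite{Sh}. This property passes to a composition $G\circ_gH$: share the secret according to $G$, and then share the share of $g$ according to $H$ with fresh randomness \cite{Ma}. Together with Lemma~\ref{core}, this shows that the game is ideal.

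The game $C$ is weighted. Suppose $G'$ is weighted with quota $q$ and total weight less than $M$. Keep its weights, and give weight $M$ to each of the other $N-1$ players of $H_{N,k}\circ G'$. With quota $(k-1)M+q$ this represents the composition. Induction on $s$ finishes the proof.
\end{proof}

\section{Indecomposability and Uniqueness}

\begin{lemma}\label{three}
Let $G$ have $n\ge4$ players. Suppose there are three players $p$ such that fixing the vote of $p$ alone, in a suitable way, gives an indecomposable game without dummies. Then $G$ is indecomposable and has no dummies.
\end{lemma}

\begin{proof}
Every player occurs in one of the three smaller games, so none is a dummy. Suppose $G=K\circ_gJ$, where the set $Q$ of players of $J$ satisfies $2\le|Q|\le n-1$. Choose one of the three players $p$, taking $p\notin Q$ if $|Q|=2$ and $p\in Q$ if $|Q|=n-1$. Then $2\le|Q\setminus\{p\}|\le n-2$. Fix the vote of $p$ in the factor to which $p$ belongs. That factor does not become constant, since the smaller game has no dummies. We have decomposed the smaller game, a contradiction.
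\end{proof}

\begin{proposition}\label{indec}
Games of types $\mathbf H$, $\mathbf B$, $\mathbf B^*$ and $\mathbf T$ are indecomposable.
\end{proposition}

\begin{proof}
This is trivial for $A_2$ and $U_2$. A decomposition of $H_{3,2}$ would begin with $A_2$ or $U_2$, but no player of $H_{3,2}$ wins or blocks alone. Up to duality, the other cases follow in turn from Lemma~\ref{three}. In $H_{N,k}$ with $N\ge4$ and $1<k<N$, any one vote can be fixed so as to leave a game of type $\mathbf H$. In $B(k,m,a)$, an aye from any player outside $[a]$ leaves $H_{N,k}$. In $T(k,m,a,b)$ with $a\le b$, a no from any player outside $[b]$ leaves $B(k,m,a)$.
\end{proof}

\begin{proposition}\label{unique}
Let $G=H_1\circ\cdots\circ H_s\circ C$ be as in Proposition~\ref{converse}. Then $G$ determines $s$ and, up to isomorphism, the games $H_1,\ldots,H_s$ and the factors of $C$.
\end{proposition}

\begin{proof}
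We use induction on the number $n$ of players, the case $n=1$ being clear. For $n\ge2$ the decomposition has one of the forms below. The right column gives the invariants of Section~3, and $k,m\ge2$ in the last four rows.
\[
\begin{array}{l|l}
A_2\circ G'&k=1,\ m\ge2\\
U_2\circ G'&m=1,\ k\ge2\\
H_{N,k}\circ G',\ 1<k<N&a,b\ge N-1\\
B(k,m,a)\circ_gA_r&a\le N-2,\ b\ge N\\
B(m,k,b)^*\circ_gU_r&b\le N-2,\ a\ge N\\
T(k,m,a,b)&a,b\le N-1,\ \min(a,b)\le N-2
\end{array}
\]
Each parameter on the left equals the invariant of the same name. Indeed, in the third row any $k$ of the $N-1$ players outside $G'$ win, any $N-k+1$ of them block, and no smaller coalitions do so. In the fourth row, by \eqref{BA}, the smallest winning coalitions are the $k$-subsets of $[a]$; any $m$ players of $[N]$ block, and no $m-1$ players do. The fifth row is dual to the fourth, and the sixth is read off from Example~\ref{exT}.

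The six conditions exclude each other. So $G$ determines the row, the first factor and, in the fourth and fifth rows, $r=n-N$.

In the first three rows it remains to recover $G'$. Let $O$ be the set of players outside $G'$. Its size is known, and by the weights in Proposition~\ref{converse} each of its members is at least as desirable as each nonmember. Two such sets differ only in equally desirable players, so $O$ is unique up to an automorphism of $G$. Fixing the votes of $O$ in any way that leaves the outcome undetermined gives $G'$. The induction hypothesis now applies to $G'$.
\end{proof}

\section{The Main Theorem}

Adding or deleting dummies affects neither idealness nor weightedness, so nothing is lost by excluding them.

\begin{theorem}\label{main}
A game $G$ without dummies is ideal and weighted if and only if
\[
G\cong H_1\circ\cdots\circ H_s\circ I\circ_gJ\qquad(s\ge0),
\]
where
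\begin{itemize}
\item each $H_i$ is of type $\mathbf H$;
\item $I$ is absent or is of type $\mathbf B$, $\mathbf B^*$ or $\mathbf T$;
\item $J$ is absent, or $J=A_r$ and $I$ is of type $\mathbf B$, or $J=U_r$ and $I$ is of type $\mathbf B^*$; here $r\ge2$ and $g$ is a least desirable player of $I$.
\end{itemize}
The empty composition is the one-player game. The games $H_i$ and $I$ are indecomposable, and the sequence of factors is unique up to isomorphism.
\end{theorem}

\begin{proof}
An ideal weighted game without dummies is a weighted port by Theorem~\ref{BDthm}. Apply Proposition~\ref{step} repeatedly, until a terminal game or a single player is left. This gives the decomposition. The converse is Proposition~\ref{converse}, and the last two claims are Propositions~\ref{indec} and~\ref{unique}.
\end{proof}

\section{Appendix}

\subsection{The two lists compared}

The table translates our games into the notation of \cite{HS13}, where the first vector lists the sizes of the levels and the second lists the thresholds. Here $n=k+m+1$.

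\begin{center}
\small
\begin{tabular}{l|l|l}
Game & Notation of \cite{HS13} & Type in \cite{HS13}\\ \hline
$B(k,m,a)^*$ & $H_\forall((a,k+m-a),(a-k+1,m))$ & $\mathbf B_1$\\
$B(k,m,a)$ & $H_\exists((a,k+m-a),(k,k+1))$ & $\mathbf B_2$ if $a<m$\\
 & & $\mathbf B_3$ if $a\ge m$\\
$T(k,m,a,b)$, $a<b$ & $\Delta_1((a,b-a,n-b),(k,b-m+1,k+1))$ & $\mathbf T_1$ if $a<m-1$\\
 & & $\mathbf T_2$ if $a\ge m-1$\\
$T(k,m,a,b)$, $a>b$ & $\Delta_2((b,a-b,n-a),(b-m+1,k,k+1))$ & $\mathbf T_3$\\
$T(k,m,a,a)$ & a bipartite game & not listed
\end{tabular}
\end{center}

Under these substitutions the inequalities that define each type in \cite{HS13} become ours, so every game of those types occurs in the table.

The main theorem of \cite{HS13} allows $I$ in \eqref{old} to be of type $\mathbf B_1$, $\mathbf B_2$, $\mathbf B_3$, $\mathbf T_1$ or $\mathbf T_3$. It allows $A_r$ only if $I$ is of type $\mathbf B_2$ or is absent. When $I$ is absent, uniqueness needs a convention, because $A_r=A_2\circ\cdots\circ A_2$; we count these factors among the $H_i$. With this convention every decomposition allowed in \cite{HS13} is also allowed in Theorem~\ref{main}.

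\subsection{The four missing families}

The following families are in Theorem~\ref{main} but not in the main theorem of \cite{HS13}.
\[
\begin{array}{l|l}
\text{Family}&\text{Example}\\ \hline
\mathbf B_1\circ_gU_r,\ r\ge2& B(2,3,2)^*\circ_gU_2=[13;5,5,4,4,2,2]\\
\mathbf B_3\circ_gA_r,\ r\ge2& B(3,3,3)\circ_gA_2=[15;5,5,5,4,4,2,2]\\
\mathbf T_2& T(2,3,2,3)=[10;5,5,4,3,3,3]\\
T(k,m,a,a)& T(3,3,3,3)=[9;3,3,3,2,2,2,2]
\end{array}
\]
These games are ideal and weighted by Proposition~\ref{converse}. By Proposition~\ref{unique}, none of them has a decomposition of the kind allowed in \cite{HS13}.

The first two families are lost in Section~8.2 of the preprint. The trading transforms used there to exclude them contain a coalition with all the players of level~2, although one of those players has been replaced in the composition. The third family is discarded there as decomposable, which Proposition~\ref{indec} disproves. The fourth is absent from the Farr\`as--Padr\'o list as the preprint quotes it.

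\end{document}
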